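# A Sharp Threshold at $p=4$ for $L^p$ Sampling of Free-Fermion Amplitudes, with Applications to Direct Fidelity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based quantum-inspired algorithms can benefit from replacing $L^2$ sample access with $L^p$ sample access. For a vector too long to store, however, the new distribution must be sampled from a short description. We determine when this is possible for the occupation-basis amplitudes of fermionic Gaussian states with rational parameters. For every fixed rational $0\le p\le4$, a plain Metropolis chain samples the $L^p$ distribution approximately in polynomial time, and the $L^p$ normalizing constant has a fully polynomial randomized approximation scheme. For every fixed $p>4$, the constant is NP-hard to approximate within an exponential factor, even for real Slater determinants, and efficient approximate sampling would imply $\mathrm{NP}=\mathrm{RP}$. The same theorems locate the threshold for exponentiated determinantal point processes at exponent $2$. The algorithm also applies to the Pauli coefficients of a Gaussian state. It approximates stabilizer Rényi entropies of rational order in $[0,2]\setminus\{1\}$, and it implements $L^1$ direct fidelity estimation with polynomial classical cost per measurement. For Pauli coefficients with $p>4$ we prove slow mixing of local chains, but not NP-hardness.

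## 1 Introduction

Quantum-inspired algorithms replace a quantum state with the ability to sample an index of a vector in proportion to its squared entry (Tang, 2019). Cha, Jeong, and Lee (2025) observed that a classical algorithm is free to use another exponent. They introduced $\mathrm{SQ}_p$ access, which samples in proportion to $|x_i|^p$, and showed that $p=1$ is often preferable. One of their applications is direct fidelity estimation (DFE) (da Silva et al., 2011; Flammia & Liu, 2011), where $L^1$ sampling lowers the bound on the number of measurements.

This application exposes a difficulty. The vector in DFE has exponentially many entries, so it cannot be stored in a search tree. Cha et al. sample it for the W state by means of a binomial identity. For other states with short descriptions, $L^2$ sampling is often easy because squared amplitudes can be marginalized, while no such rule exists for other exponents. Before choosing a norm, one therefore has to know which norms are available.

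We answer this question for free fermions, a standard class of classically simulable states with extensive entanglement (Terhal & DiVincenzo, 2002; Valiant, 2002). For fixed rational $p$ and rational inputs, our results are as follows.

- *For $0\le p\le4$, approximate $\mathrm{SQ}_p$ access to the amplitudes or the Pauli coefficients of any fermionic Gaussian state can be provided in polynomial time. A Metropolis chain that flips two indices at a time suffices.*
- *For every $p>4$, such access to the amplitudes is impossible unless $\mathrm{NP}=\mathrm{RP}$, even for real Slater determinants.*

Earlier work covers parts of this range. At $p=2$, exact sampling is known for amplitudes (Terhal & DiVincenzo, 2002) and for Pauli coefficients (Burkat & Strelchuk, 2024; Collura et al., 2024). Estimating other moments from these samples can have exponentially large variance (Sierant et al., 2026), and Markov chains on Pauli strings are used as an alternative without a mixing guarantee (Tarabunga et al., 2023). For Slater determinants, the range $p\le2$ follows from Anari et al. (2019). Alimohammadi et al. (2021) proved rapid mixing for nonsymmetric determinantal point processes, which include squared Pfaffians of real matrices. For structured circuits on a fixed tree, Bhattacharyya et al. (2026) approximate $L^1$ distances by sparsification, but general Gaussian states have no such representation of polynomial size.

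The same question has been studied for exponentiated determinantal point processes (DPPs), whose weights are $(\det L_S)^q$ with $L\succeq0$. Anari et al. (2019) gave an approximation scheme for $q\le1$, while Ohsaka (2022) proved inapproximability for $q\ge10^{10^{13}}$. We show that the boundary is exactly $q=2$.

Our mixing proof uses a device that is not ours: a flow is split one coordinate at a time, and its energy is bounded by a conserved quadratic form. We recall it from recent work on the permanent (Chen et al., 2026) and on common bases of two matroids (OpenAI, 2026). These two works are cited from memory, and we prove everything that we use from them. Nonzero principal minors are common bases of two matroids, so the latter work covers counting at exponent zero, and one would expect a weighted version to reach $q=2$. Our contributions are rapid mixing of the unmodified Metropolis chain throughout the range, and hardness at every larger exponent. The reduction follows the general strategy of using two coexisting phases as a Boolean variable (Sly, 2010), with a gadget built from orthogonal matrices.

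Section 2 fixes the access model and recalls the facts needed about Gaussian states. Section 3 states the two sides of the threshold, and Section 4 treats DFE. Sections 5 and 6 discuss limitations and conclude. Proofs appear in the appendices.

## 2 Background

### 2.1 Nomenclature

We write $[n]=\{1,\dots,n\}$. The submatrix of $A$ with rows $S$ and columns $T$ is $A_{S,T}$, and $A_S=A_{S,S}$. An empty determinant equals $1$, and the determinant of a nonsquare matrix is taken to be $0$. The spectral norm is $\|A\|$. We set $0^0=0$, so that exponent zero counts nonzero entries.

Input matrices have rational real and imaginary parts, written in binary. An FPRAS is a randomized algorithm that attains relative error $\epsilon$ with probability at least $1-\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.

### 2.2 $\mathrm{SQ}_p$ access from a short description

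For a nonzero vector $x$, let $\mathcal D_x^{(p)}(i)=|x_i|^p/\sum_j|x_j|^p$.

**Definition 1.** A family of vectors with short descriptions admits *efficient $\mathrm{SQ}_p$ access* if, given the description of $x$:

- each entry can be computed in polynomial time;
- $\mathcal D_x^{(p)}$ can be sampled within total variation distance $\delta$, in time polynomial in the description length and $\log(1/\delta)$;
- $\sum_j|x_j|^p$ has an FPRAS.

Common scalar factors do not affect $\mathcal D_x^{(p)}$, and we omit them when convenient.

### 2.3 Free-fermion states

We use two standard descriptions (Valiant, 2002; Bravyi, 2005). Recall that a skew-symmetric matrix satisfies $\operatorname{Pf}(A)^2=\det A$, and that both sides vanish in odd dimension.

*Amplitudes.* A pure Gaussian state on $n$ modes is specified by an occupation string $x_0$ with nonzero amplitude and a complex skew-symmetric $n\times n$ matrix $A$. After scaling that amplitude to $1$,

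$$\psi(x_0\oplus\mathbf 1_S)=\pm\operatorname{Pf}(A_S),\qquad S\subseteq[n],\tag{1}$$

with efficiently computable signs. A Slater determinant whose orbitals are the rows of $[\,I\mid K\,]$ has amplitudes $\pm\det K_{S,T}$ with $|S|=|T|$. This is the case $A=\begin{pmatrix}0&K\\-K^\top&0\end{pmatrix}$ of (1).

*Pauli coefficients.* A possibly mixed Gaussian state $\rho$ on $N$ qubits is specified by a real skew-symmetric $2N\times2N$ covariance matrix $\Gamma$ with $\|\Gamma\|\le1$. It is pure exactly when $\Gamma$ is orthogonal. The Jordan–Wigner transformation labels the $4^N$ Pauli operators $W_S$ by the subsets $S\subseteq[2N]$. Wick's theorem gives

$$\operatorname{tr}(\rho W_S)=\pm\operatorname{Pf}(\Gamma_S),\tag{2}$$

again with efficiently computable signs.

## 3 The threshold for sample access

For an $n\times n$ matrix $A$ and $q\ge0$, define

$$Z_q(A):=\sum_{S\subseteq[n]}|\det A_S|^q,\qquad \mu_q(S):=\frac{|\det A_S|^q}{Z_q(A)}.$$

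By (1) and (2), $L^p$ sampling of a Gaussian state is sampling from $\mu_{p/2}$. We work with the larger class of matrices satisfying

$$A^\top=\pm A\qquad\text{or}\qquad A^\dagger=\pm A.\tag{3}$$

### 3.1 Sample access with $p\le4$

**Definition 2.** The *Metropolis chain* runs on the support of $\mu_q$. From $S$, it stays put with probability $1/2$. Otherwise it chooses a uniformly random set $T\subseteq[n]$ with $1\le|T|\le3$ and moves to $S\triangle T$ with probability $\min\{1,\mu_q(S\triangle T)/\mu_q(S)\}$. The *pair-flip chain* is defined in the same way with $|T|=2$.

**Theorem 1.** *Let $A$ satisfy (3), and let $0\le q\le2$.*

1. *The Metropolis chain has spectral gap at least $1/(64n^6)$. If $A^\top=-A$, the pair-flip chain has spectral gap at least $1/(32n^5)$.*
2. *Started at $\emptyset$, the Metropolis chain is within total variation distance $\delta$ of $\mu_q$ after $O\big(n^6(n\log(2+\|A\|)+\log(1/\delta))\big)$ steps. For the pair-flip chain with $A^\top=-A$, the factor $n^6$ can be replaced by $n^5$.*
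3. *For fixed rational $q$, there is an FPRAS for $Z_q(A)$.*

*Proof.* See Appendix A.

The spectral gap does not depend on the conditioning of $A$. The restriction on $q$ has a geometric origin. For unit vectors $v,v'\in\mathbb C^2$, the quantity $|\det(v,v')|$ is half the distance between their Bloch vectors. The $q$-th power of a Euclidean distance is a kernel of negative type for $q\le2$, and this controls the energy of the flow in the proof.

### 3.2 Sample access with $p>4$

For an $n\times n$ matrix $K$, let

$$F_p(K):=\sum_{|S|=|T|}|\det K_{S,T}|^p.$$

This is the $L^p$ normalizing constant of the corresponding Slater determinant.

**Theorem 2.** *For every real $p>4$ there is $c>0$ such that approximating $F_p(K)$ within a factor $2^{cn}$ is NP-hard for real rational $K$. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples $(S,T)$ in proportion to $|\det K_{S,T}|^p$ with total variation error bounded by a constant below $1$.*

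*Proof.* See Appendix B.

The number $4$ enters here for a different reason. A random orthogonal $m\times m$ matrix has $\binom mj^2$ minors of order $j$, each of size roughly $\binom mj^{-1/2}$. Their $p$-th powers sum to roughly $\binom mj^{2-p/2}$. When $p>4$, almost all the weight sits on the empty minor and the full minor. Such a block acts as one Boolean variable, and we couple these variables to encode independent sets.

### 3.3 Consequences

**Corollary 3.** *Fix a rational $p\ge0$. If $p\le4$, the amplitude vectors (1) admit efficient $\mathrm{SQ}_p$ access. If $p>4$, they do not, unless $\mathrm{NP}=\mathrm{RP}$.*

**Corollary 4.** *Fix a rational $q\ge0$, and consider positive semidefinite matrices $L$. If $q\le2$, the exponentiated DPP with weights $(\det L_S)^q$ has a polynomial-time approximate sampler and an FPRAS for its normalizing constant. If $q>2$, it has neither, unless $\mathrm{NP}=\mathrm{RP}$.*

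*Proof of both corollaries.* See Appendix C.

## 4 Applications to DFE

Let $d=2^N$ and $\chi_\rho(S)=\operatorname{tr}(\rho W_S)/\sqrt d$. For a pure target $\rho$ and an unknown state $\sigma$, DFE estimates

$$\operatorname{tr}(\rho\sigma)=\sum_S\chi_\rho(S)\chi_\sigma(S).$$

The $L^1$ protocol of Cha et al. (2025) needs samples in proportion to $|\chi_\rho(S)|$ and the constant $Z=\sum_S|\chi_\rho(S)|$. Its measurement cost is governed by $Z^2/d$; see also Fawzi et al. (2024).

### 4.1 $L^1$ sampling for Gaussian targets

For a pure state and $\alpha\ne1$, the stabilizer Rényi entropy (Leone et al., 2022) is

$$M_\alpha(\rho)=\frac1{1-\alpha}\log_2\Big(\frac1d\sum_S|\operatorname{tr}(\rho W_S)|^{2\alpha}\Big).$$

In particular, $Z^2/d=2^{M_{1/2}(\rho)}$.

**Corollary 5.** *For fixed rational $0\le p\le4$, the Pauli coefficients of Gaussian states, pure or mixed, admit efficient $\mathrm{SQ}_p$ access. For pure Gaussian states and fixed rational $\alpha\in[0,2]\setminus\{1\}$, the entropy $M_\alpha$ can be estimated to additive error $\epsilon$, with high probability, in time polynomial in the input length and $1/\epsilon$.*

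*Proof.* By (2), the $p$-th powers of the coefficients sum to $Z_{p/2}(\Gamma)$. Apply Theorem 1. A relative approximation of $Z_\alpha(\Gamma)$ gives an additive approximation of its logarithm. ∎

**Proposition 6.** *Let $\rho$ be a pure Gaussian target with rational covariance matrix, and let $0<\epsilon<1$ and $0<\delta\le1/2$. The fidelity $\operatorname{tr}(\rho\sigma)$ can be estimated to additive error $\epsilon$, with probability at least $1-\delta$, from*

$$O\!\left(\frac{Z^2}{d}\,\frac{\log(1/\delta)}{\epsilon^2}\right)$$

*Pauli measurements. Classical preprocessing takes time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. Choosing each measurement takes time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* See Appendix D.

**Remark.** The factor $Z^2/d$ can be exponential in $N$. Proposition 6 removes the classical obstacle to the $L^1$ protocol and lets one compute its measurement budget in advance. It does not make that budget small.

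### 4.2 Local sampling of Pauli operators with $p>4$

The matrices in Theorem 2 have norm greater than $1$, so they do not give covariance matrices. For local sampling of Pauli operators, the threshold is nevertheless the same.

**Proposition 7.** *Fix $p>4$. For all sufficiently large $N$, there is a pure Gaussian state on $N$ qubits with the following property. Any Markov chain that preserves $\mathcal D^{(p)}_{\chi_\rho}$ and changes at most $N/2$ elements of $S$ per step needs $2^{\Omega(N)}$ steps, starting from $S=\emptyset$, to come within total variation distance $1/4$ of that distribution.*

*Proof.* See Appendix E.

## 5 Discussion

For free fermions, every exponent up to $4$ is available. Within this range, the norm can be selected according to the needs of the algorithm that consumes the samples. The range includes $p=1$, which is used in DFE, and $p=4$, which gives the widely used entropy $M_2$.

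Our results have three limitations. First, the powers of $n$ in Theorem 1 are upper bounds that we have not optimized. Second, Theorem 2 is a worst-case statement, and its gadget grows as $p$ approaches $4$. Third, Proposition 7 concerns only local chains. We make no claim that stabilizer entropies of order above $2$ are hard for Gaussian states, since the condition $\|\Gamma\|\le1$ may permit other algorithms.

## 6 Conclusion

Assuming $\mathrm{NP}\ne\mathrm{RP}$, the amplitudes of fermionic Gaussian states admit efficient $\mathrm{SQ}_p$ access, for fixed rational $p\ge0$, exactly when $p\le4$. Up to and including the threshold, an elementary Markov chain provides this access, and it also implements $L^1$ sampling for DFE with any Gaussian target. Above the threshold, orthogonal blocks behave as Boolean variables and make the problem NP-hard.

## Appendix A: Proof of Theorem 1

We prove part 1 for the more general weights $\lambda^{|S|}|\det A_S|^q$, where $\lambda>0$. The parameter $\lambda$ is needed for part 3.

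### A.1 Transversals, defects and hubs

Let $M$ be a complex $n\times2n$ matrix whose columns are labelled by $(i,b)\in[n]\times\{0,1\}$. The labels $(i,0)$ and $(i,1)$ form *pair $i$*. For a set $B$ of $n$ labels, let $k(B)$ count the labels with $b=1$, and put

$$w(B)=\lambda^{k(B)}|\det M_B|^q,$$

where $M_B$ consists of the columns in $B$. We use three kinds of label sets.

- A *transversal* contains one label from each pair. We identify it with a string $x\in\{0,1\}^n$.
- A *defect* contains both labels of one pair $i$, neither label of another pair $j$, and one label from each remaining pair. It *doubles* $i$ and *omits* $j$. Its four *completions* are the transversals that agree with it outside $\{i,j\}$.
- A *hub* $H$ doubles one pair and contains one label from each other pair. Its *members* are the sets $H\setminus\{s\}$ for $s\in H$. They are two transversals and $n-1$ defects.

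A transversal is a member of $n$ hubs, and a defect is a member of two. For a real function $g$ on transversals and defects, define

$$V_H(g)=\min_{m\in\mathbb R}\sum_{s\in H}w(H\setminus\{s\})\big(g(H\setminus\{s\})-m\big)^2.$$

In the application, $M=[\,I\mid A\,]$, with columns $e_i$ and $Ae_i$ labelled $(i,0)$ and $(i,1)$. Then $w(\mathbf 1_S)=\lambda^{|S|}|\det A_S|^q$.

**Lemma A.1.** *If $M=[\,I\mid A\,]$, $A$ satisfies (3) and $0\le q\le2$, then every defect has weight at most twice that of its heaviest completion.*

*Proof.* Let $B$ double $i$ and omit $j$, and let $S=\{l\ne i,j:(l,1)\in B\}$. Write $S+i$ for $S\cup\{i\}$. Then $\det M_B=\pm\det A_{S+j,S+i}$ and $k(B)=|S|+1$. By (3), the minors $\det A_{S+j,S+i}$ and $\det A_{S+i,S+j}$ have equal modulus. The Desnanot–Jacobi identity therefore gives

$$|\det M_B|^2\le|\det A_S\det A_{S+i+j}|+|\det A_{S+i}\det A_{S+j}|.$$

Bound the right side by twice its larger term, take $q$-th powers, and multiply by $\lambda^{2|S|+2}$. This shows that $w(B)^2$ is at most $2^q\le4$ times a product of the weights of two completions. The conclusion also holds for $q=0$, because a nonzero left side forces a nonzero term on the right. ∎

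**Lemma A.2.** *Suppose that $0<q\le2$ and that every maximal minor of $M$ is nonzero. For a set $H$ of $n+2$ labels, the symmetric matrix with entries $D(s,t)=w(H\setminus\{s,t\})$ for $s\ne t$, and zero diagonal, has at most one positive eigenvalue.*

*Proof.* The kernel of $M_H$ is two-dimensional. Write a basis of it as an $(n+2)\times2$ matrix with rows $v_s\in\mathbb C^2$. By duality of Plücker coordinates, there is $\kappa>0$ such that

$$|\det M_{H\setminus\{s,t\}}|=\kappa\,|\det(v_s,v_t)|\qquad(s\ne t).$$

In particular, every $v_s$ is nonzero. If $b_s\in\mathbb R^3$ is the Bloch vector of $v_s/\|v_s\|$, then

$$|\det(v_s,v_t)|=\tfrac12\|v_s\|\,\|v_t\|\,\|b_s-b_t\|.$$

Hence $D(s,t)=a_sa_t\|b_s-b_t\|^q$ for positive numbers $a_s$, which also absorb the powers of $\lambda$.

Schoenberg (1938) proved that, for points of a Euclidean space and $0<q\le2$,

$$\sum_{s,t}u_su_t\|b_s-b_t\|^q\le0\qquad\text{whenever }\sum_su_s=0.$$

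Thus $D$ is negative semidefinite on a hyperplane. ∎

### A.2 Comparing two conditional means

Fix $i\in[n]$ and $y\in\{0,1\}^{i-1}$, and let $Y=\{(l,y_l):l<i\}$. We use the following notation.

- $P_b$ is the total weight of the transversals containing $Y$ and $(i,b)$, and $m_b$ is the weighted mean of $g$ over them.
- For $j>i$, $\Delta_j$ is the total weight of the defects that contain $Y$, double $j$ and omit $i$.
- $\mathcal H(i,y)$ is the set of hubs that contain $Y$ and double $i$.

**Lemma A.3.** *For any $M$, any $0\le q\le2$ and any $g$, if $P_0,P_1>0$, then*

$$P_0P_1(m_0-m_1)^2\le\Big(P_0+P_1+2\sum_{j>i}\Delta_j\Big)\sum_{H\in\mathcal H(i,y)}V_H(g).\tag{4}$$

*Proof.* Both sides are continuous in the weights while $P_0,P_1>0$. We may therefore assume that $q>0$ and that every maximal minor of $M$ is nonzero. The general case follows by perturbing $M$, and then letting $q\downarrow0$ if necessary.

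A *node* $z$ assigns bits to some of the indices $i+1,\dots,n$. These indices are called *exposed*. The *slots* of $z$ are the labels

$$\sigma(z)=\{(i,0),(i,1)\}\cup\{(l,z_l):l\text{ exposed}\}.$$

The root $\circ$ exposes no index. When a further index is exposed, the two resulting nodes are written $z0$ and $z1$.

*Step 1: the flow.* For $s\in\sigma(z)$, let $\mathcal C_z(s)$ be the family of label sets consisting of $Y$, all slots except $s$, and one label from each unexposed pair $l>i$. Let $c_z(s)$ be its total weight.

We expose the indices in increasing order and construct numbers $h_z(s)$ satisfying

$$\sum_{s\in\sigma(z)}h_z(s)c_z(s)=0.\tag{5}$$

At the root, set $h_\circ(i,1)=1/P_0$ and $h_\circ(i,0)=-1/P_1$. Removing $(i,1)$ leaves $x_i=0$, so (5) holds.

Suppose that $j$ is exposed next at $z$. For an old slot $s$, the family $\mathcal C_z(s)$ is the disjoint union of $\mathcal C_{z0}(s)$ and $\mathcal C_{z1}(s)$. The families belonging to the two new slots, $\mathcal C_{z0}(j,0)$ and $\mathcal C_{z1}(j,1)$, coincide because both omit pair $j$. Denote their weight by $r_z>0$.

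Keep the values of $h_z$ on the old slots in both children, and set

$$h_{z0}(j,0)=t_z,\qquad h_{z1}(j,1)=-t_z,\qquad t_z=-\frac1{r_z}\sum_{s\in\sigma(z)}h_z(s)c_{z0}(s).$$

Both children satisfy (5). Moreover, the quantity

$$\sum_{s\in\sigma(z)}h_z(s)\sum_{B\in\mathcal C_z(s)}w(B)g(B)$$

equals the sum of the corresponding quantities at the children, since the new terms cancel. At the root it equals $m_0-m_1$.

At a leaf $z$, the set $H_z=Y\cup\sigma(z)$ is a hub, and $\mathcal C_z(s)$ consists of its single member $H_z\setminus\{s\}$. The leaves correspond bijectively to $\mathcal H(i,y)$. By (5), we may subtract from $g$ a different constant at each leaf. The Cauchy–Schwarz inequality then gives

$$(m_0-m_1)^2\le R\sum_{H\in\mathcal H(i,y)}V_H(g),$$

where

$$R=\sum_{z\text{ leaf}}\sum_sh_z(s)^2c_z(s)=\frac1{P_0}+\frac1{P_1}+2\sum_{z\text{ internal}}t_z^2r_z.\tag{6}$$

It remains to bound the last sum one level at a time.

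*Step 2: a conserved quadratic form.* Fix $j>i$, and put $a=(j,0)$ and $b=(j,1)$. Consider any node $z$ that does not expose $j$. For distinct $s,t\in\sigma(z)\cup\{a,b\}$, let $D_z(s,t)$ be the total weight of the sets consisting of

- $Y$;
- $(\sigma(z)\cup\{a,b\})\setminus\{s,t\}$;
- one label from each unexposed pair $l>i$ with $l\ne j$.

Set $D_z(s,s)=0$. We regard $D_z$ as a symmetric bilinear form, write $D_z[h]=D_z(h,h)$, and write $e_s$ for the coordinate vectors.

Now expose an index $l\ne j$. On old labels, $D_z=D_{z0}+D_{z1}$. For every old label $s$, we also have $D_{z0}(s,(l,0))=D_{z1}(s,(l,1))$, because both sides omit pair $l$. Let $h$ be a vector on the old labels, let $t\in\mathbb R$, and put

$$h^0=h+te_{(l,0)},\qquad h^1=h-te_{(l,1)}.$$

The terms involving $t$ cancel, giving

$$D_{z0}[h^0]+D_{z1}[h^1]=D_z[h],\qquad D_{z0}(h^0,e_a)+D_{z1}(h^1,e_a)=D_z(h,e_a).\tag{7}$$

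We claim that

$$D_z(h,e_a)=0\quad\Longrightarrow\quad D_z[h]\le0.\tag{8}$$

The proof is by induction on the number of unexposed indices other than $j$.

If there are none, $D_z$ is a principal submatrix of the matrix in Lemma A.2, so it has at most one positive eigenvalue. Suppose that $D_z[h]>0$. Then the form is negative semidefinite on the $D_z$-orthogonal complement of $h$, which contains $e_a$. Since $D_z[e_a]=0$, the vector $e_a$ is orthogonal to that entire complement. It is also orthogonal to $h$, and hence to every vector. This contradicts $D_z(a,b)>0$.

For the induction step, expose some $l\ne j$. Because $D_{z0}((l,0),a)>0$, we can choose $t$ with $D_{z0}(h^0,e_a)=0$. The second identity in (7) gives $D_{z1}(h^1,e_a)=0$. The induction hypothesis and the first identity now prove (8).

*Step 3: the energy of level $j$.* Let $z$ expose exactly $i+1,\dots,j-1$, and extend $h_z$ by zero on $a$ and $b$. For $s\in\sigma(z)$, the definitions give

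$$D_z(s,b)=c_{z0}(s),\qquad D_z(s,a)=c_{z1}(s),\qquad D_z(a,b)=r_z.$$

Consequently $D_z(h_z,e_b)=-t_zr_z$, and (5) gives $D_z(h_z,e_a)=t_zr_z$. The vector $h_z-t_ze_b$ is therefore orthogonal to $e_a$. By (8),

$$0\ge D_z[h_z-t_ze_b]=D_z[h_z]+2t_z^2r_z.$$

The vectors $h_z$ were extended in Step 1 in exactly the manner required by (7). Summing over the nodes at this level yields

$$2\sum_zt_z^2r_z\le-\sum_zD_z[h_z]=-D_\circ[h_\circ]=\frac{2\Delta_j}{P_0P_1}.$$

The last equality uses $D_\circ((i,0),(i,1))=\Delta_j$. Substitution into (6) proves (4). ∎

### A.3 The spectral gap

Take $M=[\,I\mid A\,]$. Let $g$ be a real function on the transversals, with arbitrary values on those of zero weight, and let $\bar g$ be its weighted mean.

For a defect $B$, let $x(B)$ be a heaviest completion. For a transversal, put $x(B)=B$. Extend $g$ by setting $g(B)=g(x(B))$.

For fixed $i$ and $j$, each transversal completes exactly one defect that doubles $j$ and omits $i$. Lemma A.1 therefore gives $\Delta_j\le2(P_0+P_1)$. Decompose the variance by revealing $x_1,\dots,x_n$ in order, and apply (4):

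$$\sum_xw(x)(g(x)-\bar g)^2=\sum_{i,y}\frac{P_0P_1}{P_0+P_1}(m_0-m_1)^2\le4n\sum_HV_H(g).\tag{9}$$

Terms with $P_0P_1=0$ are omitted. Each hub belongs to exactly one set $\mathcal H(i,y)$.

For a hub $H$, let $x_H$ be the heaviest of the transversals $x(B)$ as $B$ ranges over its members. Choose $m=g(x_H)$ in the definition of $V_H$. By Lemma A.1,

$$V_H(g)\le2\sum_{B\text{ member of }H}\min\{w(x(B)),w(x_H)\}\,\big(g(x(B))-g(x_H)\big)^2.$$

Outside the doubled pair, each of $x(B)$ and $x_H$ differs from $H$ in at most one coordinate. Their Hamming distance is thus at most $3$. A given transversal equals $x(B)$ for at most $n+2n(n-1)\le2n^2$ pairs $(B,H)$. Writing $\mu$ for the normalized weights on transversals, (9) becomes

$$\operatorname{Var}_\mu(g)\le16n^3\sum_{x}\ \sum_{x':\,|x\oplus x'|\le3}\min\{\mu(x),\mu(x')\}\,(g(x)-g(x'))^2.\tag{10}$$

If the chain chooses among $\nu$ proposals, its Dirichlet form is $1/(4\nu)$ times the double sum. Since $\nu\le n^3$, its gap is at least $1/(64n^6)$.

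If $A^\top=-A$, only even sets have positive weight. Only distance $2$ then contributes to (10). Taking $\nu=\binom n2$ gives a gap of at least $1/(32n^5)$. This proves part 1.

### A.4 Sampling and normalization

Put $Z(\lambda)=\sum_S\lambda^{|S|}|\det A_S|^q$ and $Z_*=2^n\max\{1,\|A\|\}^{2n}$. For $\lambda\le1$,

$$1\le Z(\lambda)\le Z_*,\qquad Z(\lambda)\le1+\lambda Z_*.$$

The empty set has stationary probability at least $1/Z_*$. A lazy reversible chain with gap $\gamma$, started there, is within total variation distance $\sqrt{Z_*}\,e^{-\gamma t}$ of stationarity after $t$ steps. This proves part 2.

For rational $q$, each step takes polynomial time. Determinants are computed exactly, and acceptance probabilities are computed to enough bits that their accumulated error is at most $\delta$.

For part 3, let $\lambda_k=(1+1/n)^{-k}$. Then

$$\frac{Z(\lambda_{k+1})}{Z(\lambda_k)}=\mathbb E_{\lambda_k}\big[(1+1/n)^{-|S|}\big],$$

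and the random variable lies in $[1/e,1]$. For some $L=O(n\log(Z_*/\epsilon))$, we have $1\le Z(\lambda_L)\le1+\epsilon/4$. Estimate each of the first $L$ ratios to relative error $\epsilon/(8L)$, using the sampler and Hoeffding's inequality. The reciprocal of their product approximates $Z(1)=Z_q(A)$ to relative error $\epsilon$. ∎

## Appendix B: Proof of Theorem 2

Fix $p>4$, and put $\theta=(\min\{p,6\}-4)/2>0$.

### B.1 Minors of a random orthogonal matrix

Let $C_j$ be the upper-left $j\times j$ corner of a Haar-random $m\times m$ orthogonal matrix. Define

$$a_m(j)=\binom mj^2\,\mathbb E|\det C_j|^p.$$

**Lemma B.1.** *We have $a_m(j)=a_m(m-j)$, and*

$$a_m(j)\le(j+4)^6\binom mj^{-\theta}\qquad(1\le j\le m/2).$$

*Consequently, $\sum_{j=1}^{m-1}a_m(j)\to0$ as $m\to\infty$.*

*Proof.* The symmetry holds because complementary minors of an orthogonal matrix have equal modulus.

Let $G$ be an $m\times j$ standard Gaussian matrix with top square block $G_1$. The frame $G(G^\top G)^{-1/2}$ is Haar distributed and independent of $G^\top G$. Thus $(\det G_1)^2$ is the product of $\det(G^\top G)$ and an independent copy of $(\det C_j)^2$.

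By Gram–Schmidt, $\det(G^\top G)$ is a product of independent chi-squared variables with $m,m-1,\dots,m-j+1$ degrees of freedom. The same statement holds for $(\det G_1)^2$ with $m$ replaced by $j$. Dividing their moments gives, for positive integers $r$,

$$\mathbb E(\det C_j)^{2r}=\prod_{h=0}^{r-1}\frac{\binom{j+2h}{j}}{\binom{m+2h}{j}}.$$

For $r=2,3$, this is at most $(j+4)^6\binom mj^{-r}$. Hölder's inequality gives the stated bound for $4<p\le6$. For $p>6$, use $|\det C_j|\le1$.

Finally, $\binom mj\ge2^j$ for $j\le m/2$, and $\binom mj\to\infty$ for each fixed $j\ge1$. Dominated convergence proves the last assertion. ∎

### B.2 The gadget

Let $m>3$, and let $R,R'$ be orthogonal $m\times m$ matrices. We call the columns $1,2,3$ *ports*. For $S,T\subseteq[m]$ and $\alpha,\beta\subseteq[3]$, define

$$g(S,T;\alpha,\beta)=\sum_{J\subseteq[m]\setminus[3]}\det R_{S,\alpha\cup J}\,\det R'_{T,\beta\cup J},\qquad \gamma(S,T)=\sum_{\alpha,\beta}|g(S,T;\alpha,\beta)|.$$

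Call $(S,T)$ *empty* if $S=T=\emptyset$, *full* if $S=T=[m]$, and *intermediate* otherwise.

- For the empty pair, $g$ vanishes unless $\alpha=\beta=\emptyset$, in which case $g=1$.
- For the full pair, $g$ vanishes unless $\alpha=\beta=[3]$, in which case $|g|=1$.

**Lemma B.2.** *For every $\eta>0$, there are an integer $m$ and rational orthogonal matrices $R,R'$ such that*

$$\sum_{(S,T)\text{ intermediate}}\gamma(S,T)^p<\eta.$$

*Proof.* Choose $R$ and $R'$ independently from Haar measure. Put $k=|S|$ and $l=|T|$. The function $g$ vanishes unless $k-|\alpha|=l-|\beta|$, which requires $|k-l|\le3$.

Let $r_S$ be the exterior product of the rows of $R$ indexed by $S$, and define $r'_T$ similarly. Then $g=\langle r_S,\xi\rangle$, where

$$\xi=e_\alpha\wedge\sum_J(\det R'_{T,\beta\cup J})\,e_J.$$

Up to sign, $\xi$ is obtained from $r'_T$ by contracting with the coordinate vectors in $\beta$, projecting onto the non-port coordinates, and taking the exterior product with $e_\alpha$. Each operation preserves decomposability and does not increase the norm. Hence $\xi$ is a decomposable $k$-vector of norm at most $1$.

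Conditionally on $R'$, rotation invariance shows that $|g|$ has the law of $\|\xi\|\,|\det C_k|$. Exchanging the roles of $R$ and $R'$, we obtain

$$\mathbb E|g|^p\le\mathbb E|\det C_j|^p\qquad\text{for both }j=k\text{ and }j=l.$$

Choose $j\in\{k,l\}$ to maximize $\binom mj$. For an intermediate pair with $|k-l|\le3$, we have $1\le j\le m-1$. There are at most $\binom mj^2$ pairs $(S,T)$ with sizes $(k,l)$, and each $j$ is chosen for at most $14$ size pairs. Since $\gamma$ has $64$ summands,

$$\mathbb E\sum_{(S,T)\text{ intermediate}}\gamma(S,T)^p\le14\cdot64^p\sum_{j=1}^{m-1}a_m(j).$$

The right side tends to zero by Lemma B.1, so suitable real matrices exist. The required inequality is strict and its left side is continuous. Rational orthogonal matrices are dense in the orthogonal group, so we may take $R$ and $R'$ rational. ∎

### B.3 The reduction

We use the gap hardness of maximum independent set in cubic graphs (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006). There is $\epsilon_0>0$ for which the following problem is NP-hard: given a cubic graph $G=(V,E)$ and an integer $k$, distinguish

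$$\operatorname{ind}(G)\ge k\qquad\text{from}\qquad\operatorname{ind}(G)\le k-\epsilon_0|V|,$$

where $\operatorname{ind}(G)$ is the independence number.

Choose an integer $\Lambda$ with $\Lambda^{p\epsilon_0}\ge32$. Fix $m,R,R'$ from Lemma B.2 with $\eta=\Lambda^{-p}$. All of these are constants depending only on $p$.

Give each vertex a block of $m$ coordinates, so that $n=m|V|$. Assign the three ports of each block to the three incident edges. Let $X$ be the $n\times n$ matrix that acts as the identity on non-port coordinates and as

$$\begin{pmatrix}1&1\\1&1\end{pmatrix}$$

on the two ports of each edge. Every minor of $X$ has modulus $0$ or $1$. Define

$$K_0=\Big(\bigoplus_{v\in V}R\Big)\,X\,\Big(\bigoplus_{v\in V}R'\Big)^{\!\top}.$$

Obtain $K$ from $K_0$ by multiplying the first row of every block by $\Lambda$.

Write $S_v,T_v$ for the parts of $S,T$ in block $v$. Expand $\det(K_0)_{S,T}$ by applying the Cauchy–Binet formula twice. A minor of $X$ vanishes unless its rows and columns contain the same non-port coordinates. Summing over those coordinates gives

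$$\det(K_0)_{S,T}=\sum_{\alpha,\beta}\pm\det X_{\alpha,\beta}\prod_{v\in V}g(S_v,T_v;\alpha_v,\beta_v),\tag{11}$$

where $\alpha$ and $\beta$ range over sets of ports.

To justify the factorization in (11), let $J_v$ be the set of selected non-port coordinates in block $v$. The sign arises from moving these coordinates past the ports. It depends only on the sizes $|\alpha_v|$, $|\beta_v|$ and $|J_v|$. In a nonzero term, $|J_v|=|S_v|-|\alpha_v|$ is fixed, so the sign is constant in the sum over $J_v$.

Let $U$ be the set of full blocks of $(S,T)$, and let $W$ be the set of intermediate blocks. Equation (11) has three consequences.

1. If $U$ contains both ends of an edge, the minor vanishes. Every contributing set $\alpha$ would contain the two equal rows of $X$ belonging to that edge.
2. If $U$ is independent and $W=\emptyset$, then $|\det K_{S,T}|=\Lambda^{|U|}$.
3. In every case, $|\det K_{S,T}|\le\Lambda^{|U|}\prod_{v\in W}\Lambda\,\gamma(S_v,T_v)$.

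For a fixed independent set $U$, the total weight of the pairs whose set of full blocks is $U$ is therefore at least $\Lambda^{p|U|}$. It is at most

$$\Lambda^{p|U|}(1+\Lambda^p\eta)^{|V|}=2^{|V|}\Lambda^{p|U|}.\tag{12}$$

There are at most $2^{|V|}$ choices of $U$, so

$$\Lambda^{p\operatorname{ind}(G)}\le F_p(K)\le4^{|V|}\Lambda^{p\operatorname{ind}(G)}.$$

In the first case of the gap problem, $F_p(K)\ge\Lambda^{pk}$. In the second, $F_p(K)\le8^{-|V|}\Lambda^{pk}$. An approximation within a factor $2^{|V|}=2^{n/m}$ distinguishes them. This proves the first assertion with $c=1/m$.

For sampling, suppose that $\operatorname{ind}(G)\ge k$. By (12), an exact sample has $|U|\le k-\epsilon_0|V|$ with probability at most $8^{-|V|}$. A sampler whose total variation error is bounded by a constant below $1$ therefore returns, with probability bounded away from zero for large $|V|$, an independent set of size greater than $k-\epsilon_0|V|$. Such a set can be verified, and none exists in the second case. The gap problem would then be in RP. ∎

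## Appendix C: Proofs of Corollaries 3 and 4

For Corollary 3, equation (1) gives $|\psi(x_0\oplus\mathbf 1_S)|^p=|\det A_S|^{p/2}$, and Pfaffians are computable in polynomial time. Theorem 1 proves the assertion for $p\le4$. Theorem 2 proves it for $p>4$, since Slater determinants are a special case of (1).

For Corollary 4, a positive semidefinite matrix satisfies (3), so Theorem 1 covers $q\le2$. Suppose that $q>2$. Take an instance $K$ of Theorem 2 with $p=2q$, and put

$$Q=[\,I\mid K\,],\qquad L=t\,Q^\top Q,\qquad t\ge1.$$

Let $B\subseteq[2n]$. The principal minor $\det L_B$ is zero if $|B|>n$. If $|B|=n$, it equals $t^n$ times the square of the corresponding maximal minor of $Q$. If $|B|<n$, it is at most $t^{n-1}\|Q\|^{2n}$. Therefore

$$0\le t^{-nq}Z_q(L)-F_{2q}(K)\le4^n\big(\|Q\|^{2n}/t\big)^q.$$

An integer $t$ with polynomially many bits makes the right side at most $2^{-n}$, while $F_{2q}(K)\ge1$. The normalizing constants thus agree up to the known factor $t^{nq}$ and relative error $2^{-n}$. The distributions are within total variation distance $2^{-n}$. Both hardness statements transfer. ∎

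## Appendix D: Proof of Proposition 6

Put $s=Z/\sqrt d=Z_{1/2}(\Gamma)/d$. Then $1\le s\le d$, and

$$\operatorname{tr}(\rho\sigma)=s\;\mathbb E_{S\sim\mu_{1/2}}\big[\operatorname{sgn}(\chi_\rho(S))\operatorname{tr}(\sigma W_S)\big].$$

Use Theorem 1 to obtain an estimate $\hat s$ with relative error at most $\epsilon/4$ and failure probability at most $\delta/2$.

For each copy of $\sigma$, independently sample $S$ within total variation distance $\epsilon/(8d)$ of $\mu_{1/2}$. This takes time polynomial in the input length and $\log(1/\epsilon)$. Measure $W_S$, and multiply the outcome by $\operatorname{sgn}(\chi_\rho(S))$. The result $Y\in\{-1,1\}$ satisfies

$$|s\,\mathbb EY-\operatorname{tr}(\rho\sigma)|\le\epsilon/4.$$

Average $O(\hat s^2\epsilon^{-2}\log(1/\delta))$ such results. By Hoeffding's inequality, their mean $\bar Y$ satisfies $s|\bar Y-\mathbb EY|\le\epsilon/4$, except with probability $\delta/2$. On the two successful events,

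$$|\hat s\bar Y-\operatorname{tr}(\rho\sigma)|\le\frac\epsilon2+\frac\epsilon4\Big(1+\frac\epsilon2\Big)\le\epsilon.\qquad∎$$

## Appendix E: Proof of Proposition 7

For an orthogonal $N\times N$ matrix $O$, the matrix

$$\Gamma=\begin{pmatrix}0&O\\-O^\top&0\end{pmatrix}$$

is the covariance matrix of a pure Gaussian state. Its nonzero Pauli weights have the form $|\det O_{S,T}|^p$ with $|S|=|T|$. Call this common size the *level*. Levels $0$ and $N$ each have weight $1$.

For Haar-random $O$, the expected weight of level $j$ is $a_N(j)$. By Lemma B.1, the expected total weight of levels $1,\dots,N-1$ tends to zero. The expected weight of the levels in $[N/4,N/2]$ is at most

$$N(N+4)^6\,2^{-\theta N/4}.$$

By Markov's inequality, for all large $N$ there is an $O$ for which the total weight is at most $3$ and the levels in $[N/4,N/2]$ have weight at most $2^{-cN}$. Here $c>0$ depends only on $p$.

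Let $\mu$ be the resulting distribution. For a chain preserving $\mu$ and started at $\emptyset$, the law at every time is pointwise at most $\mu/\mu(\emptyset)$, which is the unnormalized weight. The probability of visiting a level in $[N/4,N/2]$ within $t$ steps is therefore at most $t\,2^{-cN}$.

Each step changes the level by at most $N/4$, so the chain must make such a visit before reaching level $N$. Since level $N$ has stationary probability at least $1/3$, the total variation distance after $t$ steps is at least $1/3-t\,2^{-cN}$. ∎

## References

Alimohammadi, Y., Anari, N., Shiragur, K., & Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: Counting planar matchings and more. *STOC*.

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science, 237*, 123–134.

Anari, N., Liu, K., Oveis Gharan, S., & Vinzant, C. (2019). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*.

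Bhattacharyya, A., Cormode, G., Fu, Y., & Meel, K. S. (2026). Total variation distance estimation through domain reduction. arXiv:2609.18707.

Bravyi, S. (2005). Lagrangian representation for fermionic linear optics. *Quantum Information and Computation, 5*, 216–238.

Burkat, J., & Strelchuk, S. (2024). A lightweight protocol for matchgate fidelity estimation. arXiv:2404.07974.

Cha, H., Jeong, S., & Lee, J. (2025). Toward optimizing the expected performance of sampling-based quantum-inspired algorithms. arXiv:2501.05184.

Chen, X., Vigoda, E., & Yang, X. (2026). Faster FPRAS for the permanent via restricted Poincaré inequalities and coupled flows. Preprint (cited from memory).

Chlebík, M., & Chlebíková, J. (2006). Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science, 354*, 320–338.

Collura, M., De Nardis, J., Alba, V., & Lami, G. (2024). The quantum magic of fermionic Gaussian states. arXiv:2412.05367.

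da Silva, M. P., Landon-Cardinal, O., & Poulin, D. (2011). Practical characterization of quantum devices without tomography. *Physical Review Letters, 107*, 210404.

Fawzi, O., Oufkir, A., & Salzmann, R. (2024). Optimal fidelity estimation from binary measurements for discrete and continuous variable systems. arXiv:2409.04189.

Flammia, S. T., & Liu, Y.-K. (2011). Direct fidelity estimation from few Pauli measurements. *Physical Review Letters, 106*, 230501.

Leone, L., Oliviero, S. F. E., & Hamma, A. (2022). Stabilizer Rényi entropy. *Physical Review Letters, 128*, 050402.

Ohsaka, N. (2022). Some inapproximability results of MAP inference and exponentiated determinantal point processes. *Journal of Artificial Intelligence Research, 73*, 709–735.

OpenAI. (2026). Approximate counting of common bases of two matroids. Preprint (cited from memory).

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society, 44*, 522–536.

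Sierant, P., Vallès-Muns, J., & Garcia-Saez, A. (2026). Computing quantum magic of state vectors. arXiv:2601.07824.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Tang, E. (2019). A quantum-inspired classical algorithm for recommendation systems. *STOC*, 217–228.

Tarabunga, P. S., Tirrito, E., Chanda, T., & Dalmonte, M. (2023). Many-body magic via Pauli-Markov chains: From criticality to gauge theories. *PRX Quantum, 4*, 040317.

Terhal, B. M., & DiVincenzo, D. P. (2002). Classical simulation of noninteracting-fermion quantum circuits. *Physical Review A, 65*, 032325.

Valiant, L. G. (2002). Quantum circuits that can be simulated classically in polynomial time. *SIAM Journal on Computing, 31*, 1229–1254.
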